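# Risk-reducing dynamics can be as slow as enumerating all segmentations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users move toward services that predict well for them, and services retrain on the users they keep, the total risk of the population never increases. Dean et al. (2022) characterized the stable equilibria of these *risk-reducing* dynamics and left the speed of convergence open. We determine, up to polynomial factors, the best worst-case speed that any such dynamics can have. For every fixed number $m\ge2$ of learners, we construct a least-squares market of polynomial size with $n$ equally large subpopulations. The market rests at its social optimum until one subpopulation changes its data distribution. *Every* risk-reducing trajectory, even a centrally planned one, then needs $m^n/\mathrm{poly}(n)$ rounds to remove one percent of the total risk. Yet $m^n$ rounds suffice to remove almost all of it, and no bad stable equilibrium lies in the way. The obstruction is conditioning: for condition number $\kappa$, a simple risk-reducing rule reaches a local optimum within $(n\kappa)^{O(m)}$ rounds, and polynomial dependence on $\kappa$ is unavoidable.

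## 1 Introduction

Competing prediction services learn from the people who choose them. A service that suits one group attracts more of that group's data and comes to suit it better still. Dean, Curmei, Ratliff, Morgenstern, and Fazel (2022) analyze this feedback under a weak assumption: no subpopulation or learner makes an update that increases its own current risk. They show that the total risk is then a potential function, and they relate stable equilibria to its local minimizers. They leave rates of convergence to future work, noting that these would need stronger assumptions on behavior.

Suppose, for example, that two recommendation services have divided their audience in the best possible way, and then one group's tastes change. How long does the market take to adapt? Sluggish participants can obviously make it slow. The real question is whether some behavior, such as large steps, partial retraining, or coordinated migration, always makes it fast. A lower bound for a particular update rule cannot answer this.

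Our first contribution, in Section 3, is to formalize the question through the *settling time*: the length of the shortest risk-reducing trajectory to a local minimizer. Our second and main contribution, in Section 4.1, is a lower bound of $m^{\,n-O(m^2\log n)}$ rounds. It holds for strongly convex least-squares risks, even if the total risk may rise by an exponential factor along the way. For fixed $m$, it is within a polynomial factor of the number of ways to assign subpopulations to learners. Our third contribution, in Section 4.2, is an upper bound of $\min\{m^n,(n\kappa)^{O(m)}\}$. Section 5 discusses limitations and open questions.

## 2 Related Work

**Learning under user choice.** The framework of Dean et al. (2022) extends the single-learner retention model of Hashimoto et al. (2018). Bose et al. (2023) design good initializations for it. Su and Dean (2024) prove that streaming gradient updates converge asymptotically to stationary points, and Narang et al. (2026) study overspecialization under those updates. These works analyze particular algorithms.

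**Clustering.** Best responses with full retraining generalize Lloyd's $k$-means method. Ding et al. (2024) and Pokojovy et al. (2026) prove $O(1/t)$ rates for stationarity measures of such methods. These rates do not limit the duration of a nearly flat plateau. Vattani (2011) shows that Lloyd's method can take $2^{\Omega(n)}$ iterations with $\Theta(n)$ centers, and Roughgarden and Wang (2016) show that it can solve PSPACE-complete problems. Both results concern the trajectory of one rule.

The closest result we know is due to Manthey et al. (2023), building on Schäffer and Yannakakis (1991). They give two-cluster instances in which every sequence of improving Hartigan–Wong moves to a local optimum is exponentially long. Those moves reassign one point and retrain exactly, and they need not be risk reducing. Our bound covers simultaneous and fractional migration with arbitrary retraining, and it has the optimal base $m$. Our upper bound uses a version of the single-point method of Har-Peled and Sadri (2005), whose guarantee for $k$-means depends on the spread of the data.

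**Forced long paths.** We reduce the dynamics to a form of set cover reconfiguration (Ito et al., 2011). The way our learners take turns is inspired by Lemke–Howson paths (see Savani and von Stengel, 2006). Anagnostides et al. (2026) obtain slow potential games by defining payoffs directly along a snake of length $\Omega(2^n)$ in the hypercube. Here the path must instead arise from convex quadratics of polynomial size. For this we borrow the use of one block of variables per case from disjunctive programming (Balas, 1998), and the use of polynomial degree as a threshold from secret sharing (Shamir, 1979).

## 3 Framework and Setting

A *market* has $m\ge2$ learners and $n\ge m$ subpopulations of equal size. Subpopulation $s$ has a risk function $\mathcal R_s:\mathbb R^d\to\mathbb R$. All risks are $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu$ is the condition number. In a *least-squares market*, $\mathcal R_s(\theta)=\mathbb E_{(X,Y)\sim\mathcal D_s}(Y-\langle\theta,X\rangle)^2$.

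A *state* consists of parameters $\Theta=(\theta_j)_j$ and an allocation $\alpha$ with $\alpha_{sj}\ge0$ and $\sum_j\alpha_{sj}=1$. The allocation is *segmented* if its entries are $0$ or $1$. The total risk is
$$\mathcal R^{\mathsf{total}}(\alpha,\Theta)=\frac1n\sum_{s,j}\alpha_{sj}\mathcal R_s(\theta_j),$$
and a *social optimum* is a global minimizer of it.

### 3.1 Trajectories

As in Dean et al. (2022), subpopulations update first in each round and learners update second.

**Definition 3.1.** A sequence of states $(\alpha^\tau,\Theta^\tau)$ is *risk reducing* if, for all $\tau$, $s$ and $j$,
$$\sum_{j'}(\alpha^{\tau+1}_{sj'}-\alpha^{\tau}_{sj'})\,\mathcal R_s(\theta^\tau_{j'})\le0,\qquad \sum_{s'}\alpha^{\tau+1}_{s'j}\big(\mathcal R_{s'}(\theta_j^{\tau+1})-\mathcal R_{s'}(\theta_j^{\tau})\big)\le0 .$$
It is *$V$-bounded* if the total risk is at most $V$ at both $(\alpha^\tau,\Theta^\tau)$ and $(\alpha^{\tau+1},\Theta^\tau)$ for all $\tau$.

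A risk-reducing trajectory is $V$-bounded whenever its initial total risk is at most $V$. The definition does not restrict how updates are chosen. They may use memory, randomness, coordination, and full knowledge of the market.

### 3.2 Settling time

An asymptotically stable equilibrium of risk-reducing dynamics is a local minimizer of the total risk, because all nearby states descend to it. This motivates the following benchmark.

**Definition 3.2.** The *settling time* of a state is the least number of rounds in which some risk-reducing trajectory from it reaches a local minimizer of $\mathcal R^{\mathsf{total}}$.

## 4 Main Results

Full proofs appear in Appendices A and B. Throughout, $C$ denotes an absolute constant.

### 4.1 A Lower Bound for All Risk-Reducing Dynamics

**Theorem 4.1.** *Let $n\ge 24m^2\log_2n$ and $0<\varepsilon\le1/4$. There are two least-squares markets, an old one and a new one, that differ in the distribution of a single subpopulation. They have dimension $d\le n^{m+4}$, condition number $\kappa\le(m^n/\varepsilon)^C$, and rational descriptions of length polynomial in $n^m$ and $\log(1/\varepsilon)$. Moreover:*

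*(a) In both markets, the optimal total risk is less than $\varepsilon$.*

*(b) Up to relabeling the learners, the new market has exactly one local minimizer with total risk at most $1/\varepsilon$. It is the social optimum, it is segmented, and every subpopulation strictly prefers its own learner there.*

*(c) Take any state whose total risk in the old market is less than $\varepsilon$. Its total risk in the new market is at most $1+2\varepsilon$, and every $(1/\varepsilon)$-bounded trajectory of the new market from this state satisfies*
$$\mathcal R^{\mathsf{total}}(\alpha^\tau,\Theta^\tau)\ge1-\varepsilon\qquad\text{for all }\ \tau\le m^{\,n-12m^2\log_2n}.$$
*In particular, this holds for every risk-reducing trajectory.*

*Proof Sketch.* We design a *menu* of sets of subpopulations, such that one parameter can serve a group tolerably only if the group lies inside a menu set. A bounded trajectory must always cover the population with $m$ menu sets. All but $O(m^2\log n)$ subpopulations act as digits of a base-$m$ counter, the value of a digit being the learner it uses. The others interlock the learners, so that each round advances the counter by at most one step. One subpopulation is served badly until the last step.

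The menu is exponentially large, but it splits into $n^{O(m)}$ families of the form "a fixed set together with any $q$ members of a pool." A learner stores these members as the roots of a monic polynomial of degree $q$, so all constraints are linear. Finally, small quadratic terms ensure that some participant can improve at every intermediate step. ∎

The initial states in (c) form a relatively open set containing the old social optimum. They therefore include the interior allocations used by multiplicative weights. The state in (b) meets the criterion for asymptotic stability in Dean et al. (2022, Theorem 4.6).

Taking $\varepsilon=2^{-n}$ keeps the description polynomial for fixed $m$. The total risk then stays within $O(2^{-n})$ of $1$ for $m^n/\mathrm{poly}(n)$ risk-reducing rounds, although the only reachable local minimizer has total risk below $2^{-n}$.

### 4.2 A Matching Upper Bound and the Role of Conditioning

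Consider the following *single-move dynamics*. Learners with users always retrain exactly, and learners without users stay where they are. In the first round, each subpopulation moves entirely to a best learner. In each later round, one subpopulation moves to a learner that is at least as good for it. Any such move is allowed, provided that the total risk after retraining is strictly lower. The dynamics stop when there is no such move.

**Theorem 4.2.** *In every market and from every state, single-move dynamics are risk reducing and stop at a local minimizer of the total risk within $\min\{m^n,(n\kappa)^{Cm}\}$ rounds.*

*Proof Sketch.* No assignment repeats, which gives the bound $m^n$. For the other bound, we track the gain in total risk over a single monopolist. Whenever a stretch of moves connects all learners, the gain grows by a factor of at least $1+1/\mathrm{poly}(n,\kappa)$. It can grow only by a polynomial factor before some subpopulation moves for the first time. Stretches that do not connect the learners are handled by induction on $m$. ∎

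**Corollary 4.3.** *Fix $m\ge2$. The worst-case settling time lies between $m^n/n^{O(1)}$ and $m^n$. It is bounded by a polynomial in $n$ and $\kappa$, but not by any function of the form $n^{O(1)}\kappa^{o(1)}$.*

*Proof.* Combine Theorem 4.2 with Theorem 4.1 for $\varepsilon=1/4$. Those markets have $\kappa\le m^{O(n)}$, so a bound $n^{O(1)}\kappa^{o(1)}$ would be $m^{o(n)}$. ∎

## 5 Discussion

Bad equilibria are one reason that a market of learners can serve its users poorly. Theorem 4.1 exhibits a separate one. The social optimum can be reachable, and be the only reachable stable outcome, while every route to it is nearly as long as exhaustive search. A fast convergence theorem in this framework must therefore restrict the market or the initial state. Assumptions on behavior alone cannot supply one.

Our markets are high dimensional and exponentially ill conditioned. Theorem 4.2 shows that the latter is necessary for fixed $m$ and equal sizes. We make no claim about random initialization or typical data. We also leave open whether the settling time is polynomial in $n$, $m$ and $\kappa$ jointly, and how it grows when the dimension is fixed.

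## Appendix A. Preliminaries

This appendix builds the combinatorial object behind Theorem 4.1. Put
$$b=\lceil(m+1)\log_2n\rceil,\qquad N=n-m-(m-1)(10b+9).$$
The hypothesis gives $n\ge96$, so $N\ge n-10m^2\log_2n-20m\ge n-12m^2\log_2n\ge n/2$.

### A.1 The counter

A *configuration* $(\varphi,i,x)$ consists of a phase $\varphi\in\{0,\dots,4\}$, a head $i\in[N]$, and a tape $x\in\{0,\dots,m-1\}^N$. A step increases $\varphi$ by one modulo $5$, with two side effects:

- From phase 2 to phase 3, if $x_1=\dots=x_{i-1}=0$, then $x_i$ increases by one modulo $m$.
- From phase 4 to phase 0, the head advances cyclically.

Start from $(0,1,\mathbf 0)$ at time $0$, and let $\operatorname{val}(x)=\sum_p m^{p-1}x_p$. Write $i'=i$ if $\varphi\le2$ and $i'=i+1$ otherwise. At time $t=5Nv+5(i-1)+\varphi$ with $0\le v<m^N$,
$$\operatorname{val}(x)+m^{i'-1}\,\mathbf 1[x_1=\dots=x_{i'-1}=0]=v+1. \tag{1}$$
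Indeed, the left side is constant during each sweep of $5N$ steps, so each sweep adds one to $\operatorname{val}(x)$ modulo $m^N$.

The start first recurs after $5Nm^N$ steps. Hence every configuration occurs exactly once among the times $0,\dots,T$, where $T=5Nm^N-1$. By (1), the offset
$$g(t)=t-5N\operatorname{val}(x)$$
depends only on $\varphi$, on $i$, and on whether $x_1=\dots=x_{i'-1}=0$.

The *word* $w_t$ records $\varphi$, $i$, and the counts $k_j=|\{p:x_p=j\}|$. In phases 2 and 3 it also records $x_i$. Each phase has at most $Nm(N+1)^{m-1}\le2^b$ words. The tape is zero at times $0$ and $T$, so the words $w_0$ and $w_T$ occur at no other time.

### A.2 The menu

There are $m$ *roles*: the *hub* $0$ and the *spokes* $1,\dots,m-1$. The $n$ subpopulations are:

- $N$ *cells*, numbered $1,\dots,N$;
- an *anchor* $a_j$ for each role $j$;
- for each spoke and each phase, a *register* consisting of one *clock* and $b$ pairs;
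- for each spoke, two *read flags* and two *write flags*, each pair labeled yes and no.

Number the words of each phase by $b$-bit strings. For a word $w$, its *code* $D_j(w)$ is a subset of spoke $j$'s register for that phase. It contains the clock and one member of each pair, chosen according to the bits of $w$.

At a time $t$ with configuration $(\varphi,i,x)$, the set $S_j(t)$ of spoke $j$ consists of:

- its anchor and all members of its five registers outside $D_j(w_t)$;
- the flag that answers "is $x_i=j$?", namely a read flag if $\varphi\in\{1,2\}$, a write flag if $\varphi\in\{3,4\}$, and none if $\varphi=0$;
- the cells $p$ with $x_p=j$, except that cell $i$ is left out if $\varphi\in\{2,3\}$.

Let $H(t)$ contain all other subpopulations, and let $\sigma_t=(H(t),S_1(t),\dots,S_{m-1}(t))$. Between $\sigma_t$ and $\sigma_{t+1}$, the codes $D_j(w_{t+1})$ enter the hub and the codes $D_j(w_t)$ leave it. The only other changes are these:

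| Phase at time $t$ | Enters the hub | Leaves the hub |
|---|---|---|
| 0 | none | one read flag per spoke |
| 1 | cell $i$, if $x_i\ne0$ | none |
| 2 | one read flag per spoke | one write flag per spoke |
| 3 | none | cell $i$, if $x_i\ne0$ |
| 4 | one write flag per spoke | none |

For $0\le t<T$, put $E(t)=H(t)\cup H(t+1)$. Nothing that leaves the hub returns at the next step, so
$$E(t-1)\cap E(t)=H(t). \tag{2}$$
Explicitly, $E(t)$ contains $a_0$, the codes of $w_t$ and $w_{t+1}$, and the cells with $x_p=0$. It also contains cell $i$ if $\varphi\in\{1,2,3\}$. It contains every flag, except that for $\varphi\in\{1,3\}$ it omits the flags held by the spokes.

The *menu* consists of all the sets $S_j(t)$ and $E(t)$. Each contains exactly one anchor, which gives its role. A menu set determines its word, or its ordered pair of words in the case of the hub. Conversely, it is determined by its role, its words, and its cells.

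The *pool* of $S_j(t)$ is $[N]\setminus\{i\}$. The pool of $E(t)$ is $\{p\in[N]:p>\ell,\ p\ne i\}$, where $\ell$ is the least $p<i$ with $x_p\ne0$, or $\ell=i$ if there is none. In both cases the set determines its pool. A menu set $F$ with pool $P$ has *type* $c=(U_c,P_c,q_c)=(F\setminus P,\ P,\ |F\cap P|)$.

**Lemma A.1.** *There are at most $n^{m+3}$ types. The menu sets of type $c$ are exactly the sets $U_c\cup A$ with $A\subseteq P_c$ and $|A|=q_c$.*

*Proof.* A type is determined by the role, $w_t$, $x_i$ and $\ell$. This leaves at most $m\cdot5n^{m+1}\cdot m\cdot n\le n^{m+3}$ possibilities.

Permuting the digits within the pool gives another configuration with the same word and head digit. For a hub set, it also preserves $\ell$ and the next word, and it cannot give time $T$. The corresponding menu set therefore has the same type, with its pool cells permuted. ∎

### A.3 Covers

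A *cover* is a tuple of $m$ menu sets whose union is the whole population. It has one set $F_j$ of each role $j$, since it contains all $m$ anchors.

**Lemma A.2.** *Every cover has a unique* step *$t<T$ such that $F_0=E(t)$ and $F_j\in\{S_j(t),S_j(t+1)\}$ for all spokes $j$. If $(\varphi,i,x)$ is the configuration at time $t$, then each cell $p$ lies only in $F_{x_p}$, except possibly cell $i$ when $\varphi\in\{1,2,3\}$.*

*Proof.* Write $F_0=E(u)$, where time $u$ has configuration $(\varphi,i,x')$ and counts $k$. Each spoke set omits the code of its word, and only $F_0$ can cover that code. So each spoke set has word $w_u$ or $w_{u+1}$.

Suppose $\varphi\in\{0,4\}$. Then every $F_j$ has exactly $k_j$ cells. As $\sum_jk_j=N$, the sets partition the cells. Define $x_p=j$ for $p\in F_j$.

Suppose $\varphi\in\{1,2,3\}$. We claim that every $F_j$ has exactly $k_j-\mathbf 1[x'_i=j]$ cells other than $i$.

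- For $F_0$, this holds by definition.
- For a spoke set of phase 2 or 3, the number can be read from the word. Both words give the same number, because the tapes at times $u$ and $u+1$ agree off $i$.
- For a spoke set of phase 1 or 4, we have $\varphi\in\{1,3\}$. The set must contain the flag that $F_0$ omits. So it contains $i$ if and only if $x'_i=j$, and it has $k_j$ cells in all.

The sets therefore partition the cells other than $i$. Define $x_p=j$ for such cells $p\in F_j$, and put $x_i=x'_i$.

In both cases, $x$ has the same counts and the same zero positions as $x'$. In the second case it also has the same head digit. So the time $t$ of $(\varphi,i,x)$ satisfies $w_t=w_u$, hence $t<T$, and $w_{t+1}=w_{u+1}$. Since roles, words and cells determine menu sets, the cover has the stated form.

The statement about cells follows from the definitions. It implies uniqueness, because the counts and the digits off the head determine the tape. ∎

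A partition $\sigma=(B_0,\dots,B_{m-1})$ of the population *fits* a cover if $B_j\subseteq F_j$ for all $j$.

**Lemma A.3.** *Suppose that $\sigma$ fits some cover.*

*(a) The steps of any two covers that it fits differ by at most one.*

*(b) Each $B_j$ lies in at most two menu sets. If there are two, they form a* consecutive pair *$(F^-,F^+)$, meaning $(S_j(t),S_j(t+1))$ or $(E(t-1),E(t))$ for some $t$, and $B_j=F^-\cap F^+$.*

*(c) If $B_j$ lies in a menu set $F$ with pool $P$, then $B_j\cap P=F\cap P$.*

*Proof.* Call a time with configuration $(\varphi,i,x)$ *visible* if $p\in B_{x_p}$ for all cells $p\ne i$. Two visible times with the same word are equal. By Lemma A.2, if $\sigma$ fits a cover of step $t$, then $t$ and $t+1$ are both visible.

Fix such a cover. Replacing $F_j$ by any menu set containing $B_j$ gives another cover that $\sigma$ fits. Let $u$ be its step.

If $j$ is a spoke, the hub set is unchanged, so $w_u=w_t$ and $u=t$. The new set is thus $S_j(t)$ or $S_j(t+1)$. Members of $S_j(t)\cap S_j(t+1)$ lie in no other set of the cover, so they belong to $B_j$. This proves (b) for spokes.

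If $j=0$, the word of $F_1$ lies in both $\{w_t,w_{t+1}\}$ and $\{w_u,w_{u+1}\}$, so $|t-u|\le1$. Changing the spoke sets first and the hub set last now proves (a). In particular, $B_0$ lies in at most two menu sets.

Suppose $B_0$ lies in two, so that covers of steps $t'-1$ and $t'$ share their spoke sets. Comparing phases shows that these are the sets $S_j(t')$. Hence $B_0\supseteq H(t')$, and (2) gives equality.

For (c), insert $F$ into the cover. By Lemma A.2, its pool cells lie in no other set of the cover. ∎

We call $F^+$, or the only menu set containing $B_j$, the *latest set* of $B_j$.

### A.4 Costs

**Lemma A.4.** *There are integer costs $r_s(F)$, for menu sets $F$ and $s\in F$, of magnitude $O(n^3m^N)$ and depending on $F$ only through its type, such that:*

*(a) For every consecutive pair, $\sum_{s\in F^-\cap F^+}\big(r_s(F^-)-r_s(F^+)\big)=|F^-\cap F^+|$.*

*(b) If $s\in S_j(t)\setminus S_j(t+1)$, then $r_s(E(t))<r_s(S_j(t))$.*

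*(c) If $s\in S_j(t+1)\setminus S_j(t)$, then $r_s(S_j(t+1))<r_s(E(t))$.*

*Proof.* Each cost is a base cost plus a surcharge. Put $\Gamma=3n^2$, and let $(\varphi,i,x)$ be the configuration at time $t$.

*Base costs.* In $S_j(t)$ and in $E(t)$, cell $p$ has base cost $-5N\Gamma m^{p-1}x_p$. In $E(t)$, the anchor has base cost $-\Gamma g(t)$. All other base costs are zero.

These depend only on the type. The digit of a cell equals the role of the set containing it, except possibly for cell $i$ in $E(t)$ with $\varphi\in\{1,2,3\}$, whose digit is recorded in one of the two words. Also, the type of $E(t)$ determines $\varphi$, $i$, $\ell$ and whether $x_i=0$, so it determines $g(t)$.

*Spoke surcharges.* In $S_j(t)$, the clock of phase $\varphi-1$ has surcharge
$$|S_j(t)|-(b+1)-\mathbf 1[\varphi\in\{2,4\}]-\mathbf 1[\varphi=1,\ i\in S_j(t)],$$
and all other surcharges are zero. This number depends only on the type and lies in $[0,n-1]$. For $t<T$ it equals $|S_j(t)\cap S_j(t+1)|$.

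That clock lies in the intersection, while the clock surcharged in $S_j(t+1)$ does not. Base costs on the intersection are unchanged. This proves (a) for spokes.

*Hub surcharges.* In $E(t)$, first assign $+n$ to members of the phase-$\varphi$ registers and $-n$ to members of the phase-$(\varphi+1)$ registers. Next consult row $\varphi$ of the table. Assign $-n$ to the kind of subpopulation listed as entering and $+n$ to the kind listed as leaving. Here a kind is all read flags, all write flags, or cell $i$. Assign zero to the rest.

Let $\Sigma^-$ and $\Sigma^+$ be the sums of these numbers over $H(t)$ and $H(t+1)$. Both have magnitude at most $n^2$. They and $|H(t+1)|$ depend only on the type, since it does not matter which flag of a pair moves.

Now give the anchor the surcharge $-\Sigma^-$. Spoke 1's clock of phase $\varphi+1$ lies in $H(t+1)\setminus H(t)$. Lower its surcharge by
$$\Gamma+\Sigma^+-\Sigma^--|H(t+1)|\ge0 .$$
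The surcharges in $E(t)$ then sum to $0$ over $H(t)$ and to $|H(t+1)|-\Gamma$ over $H(t+1)$.

Any cell whose digit changes between times $t-1$ and $t$ lies in $H(t)$. Since $5N\operatorname{val}(x)+g(t)=t$, the total base cost of $H(t)$ is larger in $E(t-1)$ than in $E(t)$ by exactly $\Gamma$. Adding the surcharges and using (2) proves (a) for the hub.

In (b) and (c), the base costs on the two sides agree. The hub surcharge is at most $-n$ in (b) and equals $n$ in (c), while spoke surcharges lie in $[0,n-1]$. ∎

## Appendix B. Full Proofs of Main Results

### B.1 The least-squares markets

The risks involve a penalty weight $M\ge1$, which is chosen last. In Sections B.1 and B.2, $K$ denotes a quantity that is independent of $M$ and at most $(m^n/\varepsilon)^{O(1)}$, with an absolute exponent. It may change from line to line.

A parameter $\theta=(f_c)_c$ lists the coefficients of one real polynomial $f_c$ of degree at most $q_c$ for each type $c$. Thus $d\le n^{m+4}\le2^n$. Let $y_c$ be the coefficient of degree $q_c$ in $f_c$, and let $y=y(\theta)$ be the vector of these coefficients. Define the penalties
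$$\Pi_s(\theta)=\Big(1-\sum_cy_c\Big)^2+\sum_{c:\,s\in P_c}f_c(s/N)^2+\sum_{c:\,s\notin U_c\cup P_c}\|f_c\|^2 .$$

Let $r_s$ be the vector whose $c$-th entry is the cost of $s$ in sets of type $c$, or zero if no such set contains $s$. Choose $\eta>0$ so that $1/\eta\le K$ is an integer and $\eta(1+\|r_s\|)^2\le\varepsilon/2$ for all $s$.

The *goal set* is $S_1(0)$ in the old market and $S_1(T)$ in the new one. It contains no cells, so it is the only set of its type, which we denote by $*$. The risks are
$$\mathcal R_s(\theta)=M\,\Pi_s(\theta)+Q_s(\theta)+\frac{\|\theta\|^2}{M},\qquad Q_s(\theta)=\eta\|y+r_s\|^2+\mathbf 1[s=a_1]\,n(1-y_*)^2 .$$
Only $\mathcal R_{a_1}$ differs between the markets, and $\kappa\le KM^2$.

For integer $M$, each risk is a sum of $O(d)$ terms $\beta_k(Y_k-\langle\theta,X_k\rangle)^2$ with rational data and $\beta_k>0$. Take an integer $W$ with $W^2\ge\sum_k\beta_k$. Placing probability $\beta_k/W^2$ on $(WX_k,WY_k)$ and the rest on $(0,0)$ realizes it as a least-squares risk.

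For a menu set $F$ of type $c$, let $e_F$ be the parameter with $f_c(\xi)=\prod_{p\in F\cap P_c}(\xi-p/N)$ and all other polynomials zero. Then $\|e_F\|\le2^N$, and $\Pi_s(e_F)=0$ for $s\in F$. For a nonempty set $B$, write $\Pi_B=\sum_{s\in B}\Pi_s$, and let $Z_B$ be its zero set.

**Lemma B.1.** *(a) If $s\notin F$, then $\Pi_s(e_F)\ge1/K$.*

*(b) If no menu set contains $B$, then $\Pi_B\ge1/K$ everywhere.*

*(c) If some menu set contains $B$, then $\operatorname{dist}(\theta,Z_B)^2\le K\,\Pi_B(\theta)$. On $Z_B$, we have $f_c=0$ unless a set of type $c$ contains $B$.*

*Proof.* Among the distances from an integer to $\nu$ other distinct integers, the $k$-th smallest is at least $k/2$. So the product of the distances from a node $p/N$ to $\nu$ other nodes is at least $\nu!/(2N)^\nu\ge e^{-2N}$. This proves (a) when $s$ is in the pool of $F$. Otherwise (a) follows from $\|e_F\|\ge1$. The same estimate shows that Lagrange interpolation on any subset of the nodes maps values to coefficients with operator norm at most $K$.

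Call $c$ *excluded* if no set of type $c$ contains $B$. By Lemma A.1, this means that $B\not\subseteq U_c\cup P_c$ or $|B\cap P_c|>q_c$. In either case $\|f_c\|^2\le K\Pi_B(\theta)$: directly in the first, and by interpolation at $q_c+1$ nodes in the second. In particular, $f_c=0$ on $Z_B$.

Form $\theta'$ from $\theta$ by setting each excluded $f_c$ to zero, and subtracting from every other $f_c$ its interpolant at the nodes of $B\cap P_c$. Then both $\|\theta-\theta'\|^2$ and $(1-\sum_cy_c(\theta'))^2$ are at most $K\Pi_B(\theta)$.

If every type is excluded, then $\theta'=0$, which gives (b). If $B\subseteq F$ for a menu set $F$, then $\theta'+(1-\sum_cy_c(\theta'))e_F\in Z_B$, which gives (c). ∎

The next lemma is the reason for the exact equality in Lemma A.4(a). Retraining must land within $O(1/M)$ of the intended parameter, so that the penalties do not overwhelm the costs.

**Lemma B.2.** *Let $B$ be a part of a partition that fits a cover, let $F$ be its latest set, and let $\theta_B$ minimize $\sum_{s\in B}\mathcal R_s$ in the new market. For $M\ge K$,*
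$$|\mathcal R_s(\theta_B)-Q_s(e_F)|\le K/M\quad(s\in F),\qquad \mathcal R_s(\theta_B)\ge M/K\quad(s\notin F).$$

*Proof.* Consider a point of $Z_B$ and a type $c$ that is not excluded. By Lemma A.3(c), $f_c$ has $q_c$ prescribed roots, so it is determined by $y_c$. By Lemma A.3(b), $Z_B$ is therefore either the point $e_F$ or the line $\{(1-z)e_{F^-}+ze_F:z\in\mathbb R\}$. In the second case, $F^-$ and $F$ have different phases and hence different types.

Put $h=\sum_{s\in B}Q_s$. On such a line, Lemma A.4(a) gives
$$\sum_{s\in B}\|y+r_s\|^2=|B|\big(z^2+(1-z)^2+2(1-z)\big)+\text{const}=2|B|(1-z)^2+\text{const}.$$
The term $(1-y_*)^2$ equals $1$ or $(1-z)^2$ on the line, since $F^-\ne S_1(T)$. So in all cases $e_F$ minimizes $h$ on $Z_B$.

Let $A=\nabla^2\Pi_B$. Its kernel is $Z_B-e_F$, and its nonzero eigenvalues are at least $1/K$ by Lemma B.1(c). Since $\nabla h(e_F)$ is orthogonal to the kernel, $\nabla h(e_F)=Av$ for some $v$ with $\|v\|\le K$.

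The Hessian of $\sum_{s\in B}\mathcal R_s$ is $J=MA+\nabla^2h+(2|B|/M)I$. We claim that $\|J^{-1}\|\le K$. Write any vector as $\delta=\delta_\perp+\zeta(e_F-e_{F^-})$ with $\delta_\perp\perp\ker A$, omitting the second term if $Z_B$ is a point. Then $|\zeta|\le\|y(\delta)\|+\|\delta_\perp\|$. Hence
$$\delta^\top J\delta\ge\|\delta_\perp\|^2/K+2\eta\|y(\delta)\|^2\ge\|\delta\|^2/K,$$
which proves the claim.

The gradient of $\sum_{s\in B}\mathcal R_s$ at $e_F$ is
$$Av+\frac{2|B|}Me_F=\frac1M\Big(Jv-\nabla^2h\,v-\frac{2|B|}Mv+2|B|e_F\Big).$$
Applying $J^{-1}$ gives $\|\theta_B-e_F\|\le K/M$.

For $s\in F$, the nonnegative quadratic $\Pi_s$ vanishes at $e_F$, so $M\Pi_s(\theta_B)\le K/M$. The first estimate follows. For $s\notin F$, Lemma B.1(a) gives $\Pi_s(\theta_B)\ge1/K$ once $M$ is large enough, which is the second. ∎

### B.2 Proof of Theorem 4.1

We require $M$ to exceed finitely many quantities of the form $K$. An integer $M\le(m^n/\varepsilon)^{O(1)}$ therefore suffices, which gives the stated bounds on $\kappa$ and on the description length.

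**Rounding.** *Round* an allocation by sending each subpopulation to the first learner that holds at least a $1/m$ share of it. If $\mathcal R^{\mathsf{total}}(\alpha,\Theta)\le1/\varepsilon$ in either market and $\alpha_{sj}\ge1/m$, then
$$\Pi_s(\theta_j)\le \frac{nm}{\varepsilon M}. \tag{3}$$
For large $M$, this has two consequences.

*(R1) If $(\alpha,\Theta)$ and $(\alpha',\Theta)$ both have total risk at most $1/\varepsilon$, then their roundings fit a common cover.*

By (3) and Lemma B.1(b), the union of each learner's two parts lies in a menu set. These $m$ sets form a cover, and we label each learner by the role of its set. The case $\alpha'=\alpha$ is included.

*(R2) Suppose that $(\alpha,\Theta)$ has total risk at most $1/\varepsilon$ in either market, and that no part of its rounding lies in the goal set of a given market. Then the term $n(1-y_*)^2$ contributes between $1-\varepsilon$ and $1+\varepsilon$ to the total risk in that market.*

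By (3) and Lemma B.1(c), every learner has $|y_*|\le\varepsilon/3$. The contribution is a weighted average of the numbers $(1-y_*)^2$.

**Part (a).** In the old market, use the partition $\sigma_0$ with parameters $e_{E(0)}$ and $e_{S_j(0)}$. In the new market, use $\sigma_T$ with $e_{E(T-1)}$ and $e_{S_j(T)}$. In both cases, every subpopulation has risk at most $\varepsilon/2+4^N/M<\varepsilon$.

**Part (b).** Let $(\alpha,\Theta)$ be a local minimizer in the new market with total risk at most $1/\varepsilon$. Its rounding $\sigma=(B_j)$ fits a cover by (R1).

By linearity in $\alpha$, every subpopulation uses only its best learners. So $\alpha_z=(1-z)\alpha+z\sigma$ has the same total risk at $\Theta$ for all $z\in[0,1]$. For small $z$, the state $(\alpha_z,\Theta)$ is thus also a local minimizer, and the gradient in $\Theta$ vanishes there. That gradient is affine in $z$, so it also vanishes at $z=1$. Hence $\theta_j=\theta_{B_j}$ for all $j$.

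The latest sets $F_j$ form a cover, say of step $t$. For $s\in F$ other than an anchor,
$$Q_s(e_F)=\eta\big(1+\|r_s\|^2+2r_s(F)\big).$$
Costs are integers. So by Lemma B.2, for large $M$, a subpopulation that lies in two of the sets $F_j$ with different costs strictly prefers the cheaper one. We draw three conclusions.

1. Every spoke has $F_j=S_j(t+1)$. Otherwise $B_j$ contains some $s\in S_j(t)\setminus S_j(t+1)$, which strictly prefers the hub by Lemma A.4(b). It follows that $B_0\supseteq H(t+1)$.
2. In fact $B_0=H(t+1)$. Any other member of $B_0\subseteq E(t)$ lies in some $S_j(t+1)\setminus S_j(t)$, and strictly prefers that spoke by Lemma A.4(c).
3. We have $t+1=T$. Otherwise $B_0\subseteq E(t+1)$, and $E(t)$ would not be its latest set.

Thus $\sigma=\sigma_T$. There all preferences are strict, by Lemma A.4(c) and both estimates of Lemma B.2. Hence $\alpha=\sigma_T$, and the state is unique up to relabeling.

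A global minimizer exists, since it suffices to minimize a strongly convex function for each part of each of finitely many partitions. By (a), it is this state.

**Part (c).** Let the initial state have old total risk less than $\varepsilon$. By (R2), a part of its rounding lies in $S_1(0)$. So the rounding fits a cover containing $S_1(0)$. This cover has step $0$, because $w_0$ occurs only at time $0$. By Lemma A.3(a), every cover that the rounding fits has step at most $1$.

In the same way, a rounding with a part inside $S_1(T)$ fits a cover of step $T-1$. The initial rounding therefore has no such part. By (R2), the new total risk is at most $\varepsilon+(1+\varepsilon)\le1/\varepsilon$. In particular, risk-reducing trajectories from this state are $(1/\varepsilon)$-bounded.

Along any $(1/\varepsilon)$-bounded trajectory, the roundings of $\alpha^\tau$ and $\alpha^{\tau+1}$ fit a common cover by (R1). By Lemma A.3(a) and induction, every cover that the rounding of $\alpha^\tau$ fits has step at most $\tau+1$. For $\tau\le T-3$, no part of that rounding lies in $S_1(T)$, so the total risk is at least $1-\varepsilon$ by (R2). Finally,
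$$T-3\ge m^N\ge m^{\,n-12m^2\log_2n}.\qquad ∎$$

### B.3 Proof of Theorem 4.2

The dynamics are risk reducing by definition. The total risk after retraining depends only on the assignment, and it strictly decreases. So there are at most $m^n$ rounds.

**The final state is a local minimizer.** At termination, every subpopulation is with a best learner. Suppose that $s$ is tied between its learner $j$ and another learner $j'$. Moving it yields no decrease after retraining, which forces $\nabla\mathcal R_s(\theta_j)=\nabla\mathcal R_s(\theta_{j'})=0$.

Hence $\Theta$ is stationary, and so optimal, for every assignment that is a best response to $\Theta$. All these assignments have the same total risk at $\Theta$. By continuity, every best response to a nearby $\Theta'$ is one of them. No nearby state therefore has lower total risk.

**Runs.** Scale the risks so that $\mu=1$, and put $\lambda=n\kappa$. For nonempty $B$, the sum $\mathcal R_B=\sum_{s\in B}\mathcal R_s$ and its minimizer $\theta_B$ satisfy
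$$\max\Big\{\frac{\|\nabla\mathcal R_B(\theta)\|^2}{2\lambda},\ \frac{\|\theta-\theta_B\|^2}2\Big\}\le\mathcal R_B(\theta)-\mathcal R_B(\theta_B)\le\frac{\|\nabla\mathcal R_B(\theta)\|^2}2. \tag{4}$$
Let $\omega_s$ minimize $\mathcal R_s$. After the first round, no learner loses its last user $s$. That learner sits at $\omega_s$, so any weakly better learner does too, and the move would gain nothing. There are thus at most $m-1$ moves to empty learners.

Call a sequence of moves among nonempty learners a *run*. Let $\Lambda_k$ be the greatest length of a run with at most $k$ learners and at most $n$ subpopulations, over all risks with these values of $\mu$ and $L$. Then $\Lambda_1=0$, and the dynamics take at most $m(\Lambda_m+1)$ rounds.

Fix a run with $k\ge2$ learners, and let $\bar\theta$ minimize the sum of the risks of all its subpopulations. The *gain*
$$G=\sum_j\big(\mathcal R_{B_j}(\bar\theta)-\mathcal R_{B_j}(\theta_j)\big)$$
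is nonnegative and strictly increasing. Replacing $\bar\theta$ by any one learner's parameter and using smoothness gives
$$G\le\frac\lambda2\max_{j,j'}\|\theta_j-\theta_{j'}\|^2. \tag{5}$$

**Connected stretches.** A stretch of consecutive moves is *connected* if the moves, viewed as edges, connect all $k$ learners. Suppose that such a stretch raises the gain from $G$ to $G+\Delta$.

When $s$ moves, each of the two learners involved has gradient $\pm\nabla\mathcal R_s(\theta_j)$ before retraining, and it gains at most $\Delta$ by retraining. By (4), it lies within $\sqrt{2\lambda\Delta}$ of $\omega_s$ beforehand and travels at most $\sqrt{2\Delta}$. So it is within $\rho=\sqrt{8\lambda\Delta}$ of $\omega_s$ both before and after the move.

Successive movers at the same learner therefore have optima within $2\rho$ of each other. By connectivity, the optima of the at most $n$ movers are linked by hops of length at most $2\rho$. So the learners start the stretch within $2n\rho$ of one another, and (5) gives
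$$\Delta\ge\frac{G}{16n^2\lambda^2}. \tag{6}$$

**Epochs.** The run has at most $n$ moves in which a subpopulation moves for the first time. Each is followed by a possibly empty *epoch* of moves by subpopulations that have moved before. Let $G_0>0$ be the gain at the start of an epoch, and put $\gamma_j=\nabla\mathcal R_{B_j}(\bar\theta)$.

By (4), $\|\gamma_j\|\le\sqrt{2\lambda G_0}$ at all times up to the start of the epoch. For an earlier mover $s$, the gradient $\nabla\mathcal R_s(\bar\theta)$ is a difference of two such vectors. So throughout the epoch, $\|\gamma_j\|\le(2n+1)\sqrt{2\lambda G_0}$, and (4) gives $G\le9n^3\lambda G_0$. By (6), the epoch contains at most $144n^5\lambda^3$ disjoint connected stretches.

Cut the epoch greedily into shortest connected stretches and a remainder that is not connected. A stretch that is not connected splits into two independent runs with fewer learners, so it has at most $2\Lambda_{k-1}$ moves. This applies to the remainder, and to each shortest connected stretch without its last move. Therefore
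$$\Lambda_k\le n\,(144n^5\lambda^3+1)(2\Lambda_{k-1}+1).$$
It follows that $m(\Lambda_m+1)\le(n\kappa)^{Cm}$. ∎
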